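\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The ROC Curve of Non-Adaptive Group Testing:\\ Optimality Without a Gold Standard and\\ a Criterion for Exactness of Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the receiver operating characteristic (ROC) curve of non-adaptive group testing with $N$ independent items, $M$ noisy pools and $k\le N/2$ expected defectives. We prove that, for every pooling design, the test results and the sensitivity of the assay suffice to rank the items as well as the Bayes decoder does. They also suffice to measure the true positive rate achieved on the batch at hand, at all cutoffs at once. The procedure, which need not be computationally efficient, uses no gold standard and no knowledge of the specificity. The prevalence enters only through a lower bound $k_0$ on $k$, and the error vanishes when $k_0\gg\log^4(N+M)$. Arbitrary advice about the true states does not improve the optimal curve until it reaches about $\sqrt{k}$ bits, a threshold that is sharp up to logarithmic factors. We then consider regular, locally tree-like designs of fixed degrees, with both error probabilities positive. From an exact sum rule over the prevalence, we prove that belief propagation, with $N\to\infty$ before the number of iterations, is exact uniformly in the prevalence if and only if the area under its own ROC curve is continuous in the prevalence. For every such noise level there are degrees for which it is not exact.
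\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} group testing, specimens are mixed into pools, and the defective items are inferred from tests on the pools \cite{Dorfman,AJS}. Much of the rigorous theory asks how many tests are needed to recover all, or almost all, of the defective items \cite{ChenScarlett,Hintze}. At a fixed prevalence, however, a non-adaptive design with fewer tests than items cannot avoid errors \cite{Aldridge}. It is then a diagnostic classifier, and its natural description is the receiver operating characteristic (ROC) curve and the area under it (AUC).

Sakata and Kabashima \cite{SK} developed this view, with the aim of evaluating group testing when no gold standard reveals the true states. They identified the marginal posterior probability as the optimal score and derived its optimal cutoffs. For random regular designs they computed its ROC curve by the replica method, and found agreement with belief propagation (BP); see also the experiments in \cite{CHLP}. Their analysis leaves two questions open.

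The first is whether the optimal curve can be attained and observed. Their evaluation needs the prevalence and both error probabilities, and they regard this Bayesian optimal setting as an ideal. It also assumes that the posterior factorizes and that one batch behaves like the ensemble average. Unknown parameters can be estimated from specially arranged experiments \cite{HuiWalter,HHSW}, but for a general design they are not identifiable. The standard route to factorization of a posterior is to reveal some true states or to add side observations \cite{Montanari,CKPZ,BarbierPanchenko}. Such information is what a laboratory without a gold standard lacks.

The second question is whether the replica curve is the optimal one. It describes BP, so it bounds all other decoders only if BP computes the true marginals, which is assumed in \cite{SK}.

We address both questions. Below, $N$, $M$ and $k$ are the numbers of items, pools and expected defectives, and the first two results assume $k\le N/2$.
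\begin{itemize}
\item On every non-adaptive design, the realized true positive rates of any ranking agree with their posterior expectations when $k\gg\log^4N$. This remains true if the ranking uses $o(\sqrt k/\log N)$ bits of arbitrary advice (Theorem~\ref{thm:conc}). No perturbation is added, and phase transition points are not excluded. On some designs $O(\sqrt k\log^4k)$ bits do change the curve (Theorem~\ref{thm:sharp}).
\item Given only the design, the results, the sensitivity and a lower bound $k_0\gg\log^4(N+M)$ on $k$, one can attain the optimal ROC curve and estimate the realized true positive rates (Theorem~\ref{thm:learn} and Corollary~\ref{cor:roc}). On regular, locally tree-like designs with overlapping pools and fixed parameters, even the sensitivity is unnecessary (Corollary~\ref{cor:free}).
\item For noisy tests, the distributions of the marginal posterior probability obey an exact sum rule that depends on the design only through $M/N$ (Theorem~\ref{thm:sum}).
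\item For noisy tests on regular, locally tree-like designs, BP with a large fixed number of iterations is asymptotically exact, uniformly in the prevalence, if and only if the replica AUC is continuous (Theorem~\ref{thm:bp}). For every noise level this fails for some degrees (Theorem~\ref{thm:fail}).
\end{itemize}

The proofs rest on one observation. An analyst who knows the sensitivity can make any item defective after the experiment, by redrawing the results of its pools. Such synthetic defectives cannot be told apart from the real ones, so they form a validation sample. If there are $o(\sqrt k)$ of them, they are hidden by the natural fluctuation of the number of defectives.

Several ingredients have precedents. Adding defectives is used to prove converses in group testing \cite{CGHL}, and learning from a random sample of positives is studied in \cite{ElkanNoto}. The use of square-root fluctuations at a transition is in the spirit of \cite{AW}. We select among candidates by the minimum distance method \cite{Yatracos,DL}. Comparing BP with the optimal decoder through an area identity comes from coding theory \cite{MMRU}. Jumps of the BP fixed point have recently been related to the failure of local samplers for pairwise models on random graphs \cite{HLM}, and computational gaps in group testing at vanishing prevalence are studied in \cite{CGHWZ}.

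Sec.~\ref{sec:model} gives the model and the spiking operation. Sec.~\ref{sec:gold} treats the first question and Sec.~\ref{sec:bp} the second. Sec.~\ref{sec:summary} reviews the assumptions. Two longer computations are in the appendices.

\section{Model and settings}\label{sec:model}

A design is a list of $M$ nonempty subsets of the $N$ items, fixed in advance. We write $\cG(i)$ for the set of pools containing item $i$, and $\alpha=M/N$. The states $x\in\{0,1\}^N$ and the results $y\in\{0,1\}^M$ are generated as in \cite{SK}.
\begin{itemize}
\item[A1] A pool is positive if it contains a defective item.
\item[A2] Given $x$, the results are independent. A positive pool gives a result with law $f_1=\mathrm{Ber}(p_\TP)$, and any other pool gives one with law $f_0=\mathrm{Ber}(p_\FP)$.
\item[A3] The items are defective independently with probability $\theta\in(0,1)$. We put $k=N\theta$.
\end{itemize}
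We do not assume that the parameters are known. A design is $(C,K)$-regular if each item is in $C$ pools and each pool has $K$ items. A sequence of such designs is \emph{locally tree-like} if, for every $r$, the radius-$r$ neighborhood in the item--pool graph is a tree for all but $o(N)$ items. Random regular designs have this property with high probability.

For a vector $v$ and a set $B$ of items, let $v(B)=\sum_{i\in B}v_i$. With the normalization of \cite{SK}, the realized rates of declaring $B$ defective are
\begin{equation}\label{eq:rates}
\TP(B)=\frac{x(B)}{k},\qquad \FP(B)=\frac{|B|/N-\theta\,\TP(B)}{1-\theta}.
\end{equation}
Let $\rho_i=\Pr(x_i=1\mid y)$, $L_i=\rho_i/\theta$ and $w_i=\rho_i/k$. Thus $w(B)$ is the posterior expectation of $\TP(B)$. We write $|x|=\sum_ix_i$. Logarithms are natural, $h$ is the binary entropy, $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence, and $c$ is an absolute constant that may change from line to line.

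Let $P$ be the law of $y$, and $P^i$ its law given $x_i=1$. The results outside $\cG(i)$ are independent of $x_i$. Given them and $x_i=1$, the results in $\cG(i)$ are independent with law $f_1$. Hence
\begin{equation}\label{eq:robbins}
L_i=\frac{P^i(y)}{P(y)}=\frac{\prod_{a\in\cG(i)}f_1(y_a)}{P(y_{\cG(i)}\mid y_{\setminus\cG(i)})}.
\end{equation}
As in Robbins's empirical Bayes formula \cite{Robbins}, the prior enters only through the law of the data. Here the same is true of $p_\FP$.

\emph{Spiking} with mean $m\in(0,N)$ is the following operation. Draw $s\in\{0,1\}^N$ with independent $\mathrm{Ber}(m/N)$ entries, independently of $(x,y)$. Obtain $y'$ from $y$ by replacing the result of each pool that meets $\{i:s_i=1\}$ with a fresh sample from $f_1$. Put
\[
x'=x\vee s,\qquad \theta'=\theta+(1-\theta)m/N,\qquad k'=N\theta'.
\]
We write $\rho',L',w'$ for the posterior quantities computed from $y'$ at prevalence $\theta'$.

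\begin{lem}\label{lem:spike}
The pair $(x',y')$ follows the model at prevalence $\theta'$. Given $(x',y')$, the pairs $(x_i,s_i)$ are independent, and
\begin{equation}\label{eq:thin}
\E[x_i/k\mid x',y']=\E[s_i/m\mid x',y']=x_i'/k'.
\end{equation}
Moreover, $\E[x/k\mid y,s,y']=w$ and $\E[L_i\mid y']=L_i'$.
\end{lem}
\begin{proof}
Given $(x,s)$, the vector $y'$ has the law that A2 assigns to $x'$. This proves the first claim. It also shows that the law of $(x,s)$ given $(x',y')$ is its law given $x'$, which yields the independence and \eqref{eq:thin}. By construction, $(s,y')$ is independent of $x$ given $y$, so $\E[x/k\mid y,s,y']=w$. Finally, $\E[L_i\mid y']=\E[x_i/\theta\mid y']=\E[x_i'/\theta'\mid y']=L_i'$.
\end{proof}

\section{ROC analysis without a gold standard}\label{sec:gold}

In this section the design and $p_\TP,p_\FP\in[0,1]$ are arbitrary unless stated otherwise.

\subsection{Spiked items as a validation sample}

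For a family $\cA$ of sets of items, define the seminorm $\|v\|_\cA=\max_{B\in\cA}|v(B)|$. It is at most $\|v\|_1$.

\begin{lem}\label{lem:valid}
Let $m\le k$, and let $\cA$ be a family of at most $n$ sets determined by $y'$. Then
\[
\E\|w-s/m\|_\cA\le\E\|x/k-s/m\|_\cA\le3\sqrt{\log(2n)/m}.
\]
\end{lem}
\begin{proof}
The first inequality is Jensen's inequality given $(y,s,y')$. The middle term is at most $2$, so we may assume $\log(2n)\le m$. Given $(x',y')$, the family $\cA$ is fixed. By Lemma~\ref{lem:spike}, the variables $x_i/k-s_i/m$ are then independent and centered, and they are bounded by $1/m$. The sum $V$ of their conditional variances satisfies $\E V\le1/k+1/m\le2/m$. The maximal form of Bernstein's inequality \cite[Ch.~2]{BLM} bounds the conditional expectation of the seminorm by
\[
\sqrt{2V\log(2n)}+\frac{\log(2n)}{3m}.
\]
Taking expectations proves the claim.
\end{proof}

Next we show that a few spikes hardly move the posterior.

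\begin{lem}\label{lem:stable}
If $k\ge1$ and $\theta'\le3/4$, then $(\E\|w-w'\|_1)^2\le c\,m\log N/\sqrt k$.
\end{lem}
\begin{proof}
Let $\psi(z)=(1+z)\log(1+z)$ and $\Psi(\theta)=N^{-1}\sum_i\E\psi(L_i)$. Since $\psi''(z)=1/(1+z)$ and $\E[L_i\mid y']=L_i'$, Taylor's theorem gives
\[
\Psi(\theta)-\Psi(\theta')\ge\frac1N\sum_i\E\frac{(L_i-L_i')^2}{2(1+L_i+L_i')}\ge\frac16\bigl(\E\|w-w'\|_1\bigr)^2.
\]
The last step is the Cauchy--Schwarz inequality with $\E L_i=\E L_i'=1$.

It remains to bound the slope of $\Psi$. We have $\E\psi(L_i)=\sum_y(P+P^i)\log(1+P^i/P)$, where the sum is over the support of $P$, which does not depend on $\theta$. The partial derivatives of the summand in $P$ and $P^i$ are $\log(1+L_i)-L_i$ and $\log(1+L_i)+1$. Put $Z=|x|-k$ and $Z_i=\sum_{j\ne i}(x_j-\theta)$. Differentiating the Bernoulli prior gives
\[
\theta(1-\theta)\frac{d\Psi}{d\theta}
=\E\Bigl[\frac ZN\sum_i\bigl(\log(1+L_i)-L_i\bigr)\Bigr]
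+\frac1N\sum_i\E\bigl[Z_i\log(1+L_i)\mid x_i=1\bigr].
\]
Both $Z$ and $Z_i$ have second moment at most $k$. In the first term, $Z$ multiplies a quantity of absolute value at most $\|w\|_1$, and $\E\|w\|_1^2\le\E|x|^2/k^2\le2$. In the second term, $L_i\le1/\theta\le N$. Thus
\[
\Bigl|\frac{d\Psi}{d\theta}\Bigr|\le\frac{4N\bigl(\sqrt2+\log(1+N)\bigr)}{\sqrt k}
\]
throughout $[\theta,\theta']$, an interval of length at most $m/N$.
\end{proof}

\subsection{Realized and posterior true positive rates}

\begin{thm}\label{thm:conc}
Let $\theta\le1/2$ and $k\ge1$. For every design and every family $\cA$ of at most $n$ sets determined by $y$,
\[
\E\max_{B\in\cA}\bigl|\TP(B)-w(B)\bigr|\le c\left(\frac{\log(2n)\log N}{\sqrt k}\right)^{1/4}.
\]
\end{thm}
\begin{proof}
We realize the given instance as the outcome of spiking, and therefore write it as $(x',y')$, with parameters $\theta'$ and $k'$. The left side is at most $2$, so we may assume $k'\ge9$ and $\log(2n)\log N\le\sqrt{k'}$. Choose
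\[
m=\bigl(\sqrt{k'}\log(2n)/\log N\bigr)^{1/2}\le\sqrt{k'}/\log N\le k'/2,
\]
and let $\theta$ solve $\theta'=\theta+(1-\theta)m/N$. Then $k\ge k'-m\ge k'/2\ge m$. By \eqref{eq:thin} and Jensen's inequality,
\begin{align*}
\E\|x'/k'-w'\|_\cA&\le\E\|x/k-w'\|_\cA\\
&\le\E\|x/k-s/m\|_\cA+\E\|s/m-w\|_\cA+\E\|w-w'\|_1\\
&\le6\sqrt{\log(2n)/m}+c\sqrt{m\log N/\sqrt{k'}},
\end{align*}
where we used Lemmas~\ref{lem:valid} and~\ref{lem:stable}. Substituting $m$ completes the proof.
\end{proof}

\subsection{Unknown prevalence and error probabilities}

Let $\lambda=\log(N+M)$. The following procedure takes the design, $y$, $p_\TP$ and a number $k_0\in[1,N/2]$ as input.
\begin{enumerate}
\item Spike with $m=k_0^{1/4}$, obtaining $s$ and $y'$.
\item Let $\Gamma$ be the grid of mesh $(N+M)^{-3}$ in the parameter cube $[0,1]^3$. For $\gamma\in\Gamma$, let $\rho^\gamma$ be the vector of posterior marginals of $y'$ under $\gamma$, with $\rho^\gamma=0$ if $y'$ is impossible under $\gamma$. Put $v^\gamma=\rho^\gamma/\|\rho^\gamma\|_1$, or take the uniform probability vector if $\rho^\gamma=0$.
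\item Let $\cA$ consist of the sets $\{i:v_i^\gamma>v_i^{\tilde\gamma}\}$ for $\gamma,\tilde\gamma\in\Gamma$. Output a candidate $\hat w=v^\gamma$ that minimizes $\|v^\gamma-s/m\|_\cA$.
\end{enumerate}
Only the first step uses $p_\TP$. The selected $\gamma$ need not be close to the true parameters.

\begin{thm}\label{thm:learn}
For every design, every $\theta\in[k_0/N,1/2]$ and all $p_\TP,p_\FP$,
\[
\E\|\hat w-w\|_1\le c\,\bigl(\lambda^2/\sqrt{k_0}\bigr)^{1/4}.
\]
\end{thm}
\begin{proof}
Here $m\le k$ and $\theta'\le3/4$. Let $\gamma$ be a grid point nearest to $(\theta',p_\TP,p_\FP)$. A coordinatewise coupling shows that the two joint laws of states and results are within total variation distance $(N+M)^{-2}$. The expected distance between their posteriors is at most twice this, so $\E\|\rho^\gamma-\rho'\|_1\le2/N$. Also $\E\bigl|\|w'\|_1-1\bigr|\le\E\bigl||x'|/k'-1\bigr|\le1/\sqrt{k'}$. Hence
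\begin{equation}\label{eq:grid}
\E\|v^\gamma-w'\|_1\le\frac2{k'}\,\E\|\rho^\gamma-\rho'\|_1+\E\bigl|\|w'\|_1-1\bigr|\le\frac c{\sqrt k}.
\end{equation}
By the definitions of $\cA$ and $\hat w$,
\[
\|\hat w-v^\gamma\|_1=2\|\hat w-v^\gamma\|_\cA\le4\|v^\gamma-s/m\|_\cA.
\]
Therefore
\[
\|\hat w-w\|_1\le5\|v^\gamma-w'\|_1+5\|w'-w\|_1+4\|w-s/m\|_\cA.
\]
The family $\cA$ is determined by $y'$ and has at most $|\Gamma|^2\le e^{c\lambda}$ members. Now apply \eqref{eq:grid}, Lemma~\ref{lem:stable} and Lemma~\ref{lem:valid}.
\end{proof}

A \emph{competitor with $b$ bits of advice} outputs an ordering of the items. It may use the design, $y$, all the parameters, independent randomness, and a string of $b$ bits chosen by someone who knows $x$ and $y$.

\begin{cor}\label{cor:roc}
In the setting of Theorem~\ref{thm:learn}, let $\delta=(\lambda(b+\lambda)/\sqrt{k_0})^{1/4}$. Let $\hat B_j$ be the first $j$ items in decreasing order of $\hat w$, and let $B_j$ be the first $j$ items of any competitor with $b$ bits of advice. Then each of
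\[
\E\max_j|\TP(\hat B_j)-\hat w(\hat B_j)|,\qquad
\E\max_j|\TP(B_j)-\hat w(B_j)|,\qquad
\E\max_j\bigl(\TP(B_j)-\TP(\hat B_j)\bigr)
\]
is at most $c\delta$.
\end{cor}
\begin{proof}
Given its independent randomness, the competitor's sets belong to a family of at most $2^bN$ sets determined by $y$. Theorems~\ref{thm:conc} and~\ref{thm:learn} give the second bound. Our procedure is itself a competitor with no advice, which gives the first. The third follows because $\hat w(B_j)\le\hat w(\hat B_j)$.
\end{proof}

By \eqref{eq:rates}, among sets of equal size a larger $\TP$ means a smaller $\FP$. The third bound therefore compares the whole realized ROC curves on the same batch. It also compares the realized AUCs, since
\[
\AUC=\frac1{N-k}\sum_{j<N}\TP(B_j)-\frac{|x|(|x|-1)}{2k(N-k)}.
\]
The first two bounds give the true positive rate against the number of flagged items. Converting that number to $\FP$ requires $\theta$, unless $\theta\to0$.

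\begin{remark}
The procedure evaluates exact marginals for polynomially many parameter values, and we do not claim that this is efficient. For decoders that are run on $y'$, no posterior is needed. By Lemma~\ref{lem:valid}, $s(B)/m$ estimates the realized $\TP(B)$ of $n$ such outputs simultaneously, with expected maximal error at most $3\sqrt{\log(2n)/m}$.
\end{remark}

For general designs, $p_\TP$ is necessary for estimating $\TP$. Under individual testing at fixed $\theta$, the items with positive results have $\TP\to p_\TP$, whereas the law of $y$ depends only on $\theta p_\TP+(1-\theta)p_\FP$. Overlapping pools remove this obstacle.

\begin{cor}\label{cor:free}
Fix $C,K\ge2$, $\theta\le1/2$ and $p_\TP\ne p_\FP$. On any locally tree-like sequence of $(C,K)$-regular designs, there is a procedure using only the design and $y$ that estimates all three parameters consistently, and for which the three quantities in Corollary~\ref{cor:roc} tend to zero whenever $b=o(\sqrt N/\log N)$.
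\end{cor}
\begin{proof}
Call three pools a path if the middle pool shares exactly one item with each of the others and these two are disjoint. As the degrees are bounded, a greedy choice gives $\Theta(N)$ paths on disjoint sets of items. Their triples of results are independent and identically distributed. Put $\zeta=(p_\TP-p_\FP)(1-\theta)^K$ and $\omega=\theta/(1-\theta)$. The mean of a result, the covariance of adjacent results and the mixed third central moment are
\[
\mu_1=p_\TP-\zeta,\qquad\mu_2=\zeta^2\omega,\qquad\mu_3=-\zeta^3\omega^2.
\]
Thus $\zeta=-\mu_2^2/\mu_3$ and $\omega=\mu_2/\zeta^2$, and the sample moments estimate the parameters with error $O(N^{-1/2})$ in probability. Run the procedure with $k_0=\sqrt N$ and the estimate of $p_\TP$, truncated to $[0,1]$. It redraws $O(N^{1/8})$ results on average, so it can be coupled to agree with the original procedure with probability $1-o(1)$. Hence $\E\|\hat w-w\|_1\to0$. Theorem~\ref{thm:conc}, with $k=N\theta$, gives the rest as in Corollary~\ref{cor:roc}.
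\end{proof}

\subsection{Sharpness of the bound on advice}

By Theorem~\ref{thm:conc}, when $k\gg\log^4N$, no competitor with $o(\sqrt k/\log N)$ bits of advice improves on the ranking by $\rho$. The exponent $1/2$ is the best possible.

\begin{thm}\label{thm:sharp}
Let $k\to\infty$ through the integers, and let $N=\lceil\exp(\log^2k)\rceil$, $p_\TP=1$ and $p_\FP=0$. There are designs with the following two properties. Every set $B$ of at most $2k$ items chosen without advice has $\E\,\TP(B)=o(1)$. With $O(\sqrt k\log^4k)$ bits of advice, $x$ can be recovered exactly with probability $1-o(1)$.
\end{thm}
The proof is in Appendix~\ref{app:sharp}.

\section{Exactness of the replica analysis and the BP algorithm}\label{sec:bp}

In this section $0<p_\FP<p_\TP<1$, and $D=D(f_0\|f_1)$.

\subsection{A sum rule for every design}

Write $\Delta_i[W]=\E[W\mid x_i=1]-\E[W\mid x_i=0]$, and define
\[
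S_N(\theta)=\frac1N\sum_i\Delta_i[\log L_i]=\int\bigl(P^+_\rho(\rho)-P^-_\rho(\rho)\bigr)\log\rho\,d\rho.
\]
Here $P_\rho^\pm$ are the distributions of the marginal posterior probability of defective and non-defective items, as in \cite{SK}.

\begin{thm}\label{thm:sum}
For every design, $F(\theta)=D(P\|f_1^{\otimes M})$ satisfies $dF/d\theta=-NS_N$. Consequently,
\[
\int_0^1S_N(\theta)\,d\theta=\alpha D.
\]
\end{thm}
\begin{proof}
Differentiating the prior of each item in turn gives $dF/d\theta=\sum_i\Delta_i[\log(P/f_1^{\otimes M})]$. By \eqref{eq:robbins}, $\log(P/f_1^{\otimes M})$ equals $-\log L_i$ plus a function of the results outside $\cG(i)$. These results are independent of $x_i$, so $\Delta_i$ annihilates that function. Finally, $F(0)=MD$, and $F(1)=0$ because the pools are nonempty.
\end{proof}

Let $\varphi(z)=(z-1)\log z$. Since $\E[L_i\log L_i]=\E[\log L_i\mid x_i=1]$,
\begin{equation}\label{eq:J}
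J_N(\theta):=(1-\theta)S_N(\theta)=\frac1N\sum_i\E\varphi(L_i).
\end{equation}
The function $\varphi$ is strictly convex, so $J_N$ is non-increasing by Lemma~\ref{lem:spike}. Let $d(z,\ell)=\varphi(z)-\varphi(\ell)-\varphi'(\ell)(z-\ell)$, which is positive unless $z=\ell$.

\begin{cor}\label{cor:regret}
For every design and all positive measurable scores $\ell_i=\ell_i(y,\theta)$,
\[
\int_0^1\sum_i\E\,d(L_i,\ell_i)\frac{d\theta}{1-\theta}
=MD-\int_0^1\sum_i\E\bigl[\varphi(\ell_i)+\varphi'(\ell_i)(x_i/\theta-\ell_i)\bigr]\frac{d\theta}{1-\theta}.
\]
\end{cor}
\begin{proof}
Use $\E[x_i/\theta\mid y]=L_i$, \eqref{eq:J} and Theorem~\ref{thm:sum}.
\end{proof}

The right side involves only the decoder and simulated data. Thus the integrated distance of any decoder from the exact posterior marginals can be evaluated without computing those marginals.

\subsection{A criterion for exactness}

Fix $C,K\ge2$. Let $\theta L_i^{(r)}$ be the marginal given by $r\ge1$ rounds of BP, with the true parameters and with messages initialized at the prior. If the radius-$2r$ neighborhood of $i$ is a tree, then $L_i^{(r)}$ is the conditional expectation of $L_i$ given the results in that neighborhood.

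Consider also the model on the infinite $(C,K)$-regular tree, rooted at an item $o$. With $g_z=zf_0+(1-z)f_1$, we have
\begin{equation}\label{eq:tree}
L_o^{(r)}=\frac{\BF}{1-\theta+\theta\,\BF},\qquad\BF=\prod_{a\in\cG(o)}\frac{f_1(y_a)}{g_{Q_a}(y_a)}.
\end{equation}
Here $Q_a$ is the probability that the other $K-1$ items of $a$ are non-defective, given the observed results beyond $a$. The $Q_a$ are independent of each other and of $x_o$, with mean $(1-\theta)^{K-1}$.

The martingale $L_o^{(r)}$ has a limit $L^\RS$. The laws of $\theta L^\RS$ given $x_o$ are the replica symmetric distributions of \cite{SK}, at the fixed point that their recursion reaches from the uninformative initial condition. We define $S_r,J_r$ from $L_o^{(r)}$, and $S_\RS,J_\RS$ from $L^\RS$, as above. The laws given $x_o=1$ and $x_o=0$ have densities $L^\RS$ and $(1-\theta L^\RS)/(1-\theta)$. Hence, with $\tilde L$ an independent copy of $L^\RS$, the replica AUC is
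\begin{equation}\label{eq:auc}
\AUC_\RS(\theta)=\frac12+\frac{\E|L^\RS-\tilde L|}{4(1-\theta)}.
\end{equation}
We measure the error of BP by $\mathcal E_{N,r}(\theta)=N^{-1}\sum_i\E(L_i-L_i^{(r)})^2$.

\begin{thm}\label{thm:bp}
For every locally tree-like sequence of $(C,K)$-regular designs,
\begin{equation}\label{eq:exact}
\lim_{r\to\infty}\limsup_{N\to\infty}\sup_{0<\theta<1}\mathcal E_{N,r}(\theta)=0
\end{equation}
holds if and only if $\AUC_\RS$ is continuous on $(0,1)$. In that case the true distributions $P_\rho^\pm$ converge weakly to the replica symmetric ones at every $\theta$.
\end{thm}

The main step is the following lemma, proved in Appendix~\ref{app:bethe}.

\begin{lem}\label{lem:bethe}
If $\AUC_\RS$ is continuous on $(0,1)$, then $J_\RS$ extends continuously to $[0,1]$ and $\int_0^1S_\RS\,d\theta=\alpha D$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:bp}]
All $L_i$ and $L_i^{(r)}$ lie in a compact subset of $(0,\infty)$ that depends only on $C,f_0,f_1$. On this set $d(z,\ell)$ is bounded above and below by positive multiples of $(z-\ell)^2$. The conditional expectation property gives, for fixed $r$ and uniformly in $\theta$,
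\begin{equation}\label{eq:gap}
\frac1N\sum_i\E\,d(L_i,L_i^{(r)})=J_N(\theta)-J_r(\theta)+o(1).
\end{equation}
Since $J_r$ increases to $J_\RS$, it follows that $\liminf_NS_N\ge S_\RS$ pointwise.

Suppose that $\AUC_\RS$ is continuous. By Theorem~\ref{thm:sum} and Lemma~\ref{lem:bethe}, the uniformly bounded functions $S_N$ and $S_\RS$ have the same integral. Hence $S_N\to S_\RS$ and $J_N\to J_\RS$ in $L^1(0,1)$. Each of $J_N,J_r,J_\RS$ has the limit $C\sum_y(f_1-f_0)\log(f_1/f_0)$ at $\theta=0$ and the limit $0$ at $\theta=1$. The $J_N$ are monotone and $J_\RS$ is continuous, so $J_N\to J_\RS$ uniformly. By Dini's theorem, $J_r\to J_\RS$ uniformly as well. Now \eqref{eq:gap} gives \eqref{eq:exact}, and the convergence of $P_\rho^\pm$ follows.

Conversely, \eqref{eq:exact} and the triangle inequality show that $L_o^{(r)}$ is Cauchy in mean square, uniformly in $\theta$. The law of each $L_o^{(r)}$ is weakly continuous in $\theta$. The same then holds for $L^\RS$, and \eqref{eq:auc} is continuous.
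\end{proof}

\subsection{Degrees for which BP is not exact}

\begin{thm}\label{thm:fail}
For all $0<p_\FP<p_\TP<1$, there are $K>C\ge2$ and $c_0>0$ such that every locally tree-like sequence of $(C,K)$-regular designs satisfies
\[
\liminf_{N\to\infty}\int_0^1\mathcal E_{N,r}(\theta)\,d\theta\ge c_0\qquad\text{for all }r.
\]
In particular, $\AUC_\RS$ is discontinuous for these degrees.
\end{thm}
\begin{proof}
The function $\kappa(z)=\sum_yf_1(y)^2/g_z(y)$ is convex and equals $1+O(z^2)$ at $0$, so it is increasing on $[0,1]$. Also $D(g_z\|f_1)=O(z^2)$. Put $z_1=e^{-\nu}$, $z_2=z_1^2$ and $\xi=z_1^{3/2}$, and fix $\nu$ so large that
\begin{equation}\label{eq:choice}
\log\kappa(z_1)<\xi,\qquad(z_1-z_2)D-\nu\xi>D(g_{z_1}\|f_1).
\end{equation}
Let $K=\lceil e^{\xi C}\rceil$, and define $\theta_1<\theta_2$ by $(1-\theta_l)^K=z_l$. In \eqref{eq:true} and \eqref{eq:local} below, $o(1)$ refers to $C\to\infty$ and is uniform in the design and in $r$.

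We have $F(\theta)=M(1-\theta)^KD-I(x;y)$, where the mutual information satisfies $0\le I(x;y)\le Nh(\theta)$. Since $Kh(\theta_1)/C\to\nu\xi$, Theorem~\ref{thm:sum} gives
\begin{equation}\label{eq:true}
\frac1\alpha\int_{\theta_1}^{\theta_2}S_N\,d\theta\ge(z_1-z_2)D-\nu\xi-o(1).
\end{equation}

Now let $\theta\in[\theta_1,\theta_2]$, so that $\theta\le2\nu/K$. Let $Q^{(r)}$ denote $Q_a$ in round $r$; the variable $Q^{(1)}$ is constant. The variable $Q^{(r+1)}$ is a product of $K-1$ independent factors $1-\theta\ell$, where $\ell$ is given by \eqref{eq:tree} with $C-1$ pools. We have
\[
\E\ell^2=\E[\ell\mid x_o=1]\le(1-\theta)^{-1}\bigl(\E\kappa(Q^{(r)})\bigr)^{C-1}.
\]
The variance of a product of independent $[0,1]$-valued variables is at most the sum of their variances. So, for large $C$,
\[
\operatorname{Var}Q^{(r+1)}\le8\nu^2e^{-\xi C}\bigl(\E\kappa(Q^{(r)})\bigr)^{C-1}.
\]
Fix $\xi'\in(\log\kappa(z_1),\xi)$. Since $\E Q^{(r)}\le z_1+o(1)$, a sufficiently small variance implies $\E\kappa(Q^{(r)})\le e^{\xi'}$. By induction, $\operatorname{Var}Q^{(r)}\le8\nu^2e^{-(\xi-\xi')C}$ for all $r$ when $C$ is large.

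The operator $\Delta_o$ is nonnegative on increasing functions of the likelihood ratio $\BF$. Therefore \eqref{eq:tree} gives $S_r\le\Delta_o[\log\BF]=C\,\E j(Q^{(r)})$, where
\[
j(z)=\sum_y(f_1-g_z)\log\frac{f_1}{g_z}=z\frac{d}{dz}D(g_z\|f_1).
\]
Substitute $z=(1-\theta)^K$, for which $K|d\theta|\le|dz|/z$. The variance bound yields
\begin{equation}\label{eq:local}
\frac1\alpha\int_{\theta_1}^{\theta_2}S_r\,d\theta\le\int_{z_2}^{z_1}j(z)\frac{dz}z+o(1)\le D(g_{z_1}\|f_1)+o(1).
\end{equation}
Fix a large $C$. By \eqref{eq:choice}, the integrals in \eqref{eq:true} and \eqref{eq:local} differ by at least a positive constant. Dividing \eqref{eq:gap} by $1-\theta$ and integrating over $[\theta_1,\theta_2]$ proves the bound. Theorem~\ref{thm:bp} gives the last claim.
\end{proof}

\section{Summary and Conclusion}\label{sec:summary}

We proved that the ROC curve of the Bayesian optimal setting can be attained on every non-adaptive design, and its realized true positive rates measured, from the results and the sensitivity. This requires a prevalence of at most $1/2$ and a lower bound on $k$ that is large compared with $\log^4(N+M)$. For regular, locally tree-like designs with noisy tests, we reduced the uniform exactness of BP to the continuity of the replica AUC, and showed that this condition can fail. We have not verified it for the particular parameters plotted in \cite{SK}. We also do not claim that the exponent $1/4$ in our error bounds is optimal.

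The remaining assumptions enter as follows.
\begin{itemize}
\item[A1--2] Spiking uses the fact that a positive pool has the same law whatever its other members are. General dilution effects, and errors that are correlated through a weak specimen, are not covered.
\item[A3] The fluctuation of $|x|$ hides the spikes in Lemma~\ref{lem:stable}. A prior that fixes the number of defectives would need another argument.
\end{itemize}
Non-adaptivity is also used in Lemma~\ref{lem:spike}, since redrawing an early result would change the later pools of an adaptive scheme.

\appendices

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We use a first moment calculation of the kind familiar for Bernoulli designs \cite{ScarlettCevher}. Put $q=2^{-1/k}$ and $\Lambda=\log(N/k)\sim\log^2k$. Place each item in each pool independently with probability $1-q$, and take
\[
M=\Bigl\lfloor\log_2\tbinom Nk-\sqrt k\log^4k\Bigr\rfloor,\qquad\text{so that }M\log2\sim k\Lambda.
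\]
Let $X$ be the defective set and $t=|X|$. With probability $1-o(1)$ we have $|t-k|\le\sqrt k\log k$, and then
\begin{equation}\label{eq:excess}
\log_2\tbinom Nt-M=(1+o(1))\sqrt k\log^4k.
\end{equation}
For $U\subseteq X$, let $M_U$ count the pools that miss $U$. By Chernoff and union bounds, the following hold with probability $1-o(1)$.
\begin{itemize}
\item $M_X/M=1/2+O(\log k/\sqrt k)$, and $M_U/M=q^{|U|}+o(1)$ uniformly in $U$. Here we use $M/k\to\infty$.
\item Each item of $X$ lies in at most $1.01\Lambda$ pools, and is the only defective in at least $\Lambda/3$ pools. Here we use $\Lambda/\log k\to\infty$.
\end{itemize}
Condition on $X$ and on memberships of its items that have these properties. Consider another set $X'$ of size $t$, with $U=X\cap X'$ and $\ell=t-|U|\ge1$. It produces the same results as $X$ with probability
\[
p=q^{\ell M_X}(1-q^\ell)^{M_U-M_X}.
\]
For each $\ell$ there are at most $\binom t\ell\binom N\ell\le e^{(1+o(1))\ell\Lambda}$ such sets. Fix $\tau\in(0,e^{-6})$.

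If $\ell\le\tau k$, then $p\le\tau^{\ell\Lambda/3}\le e^{-2\ell\Lambda}$.

If $\tau k\le\ell\le(1-\tau)k$, put $z=q^\ell$, which stays in a compact subset of $(1/2,1)$. Then $-\log p=M(h(z)/(2z)+o(1))$, whereas $\ell\Lambda=M(-\log z+o(1))$. The function $h(z)+2z\log z$ is strictly concave on $(1/2,1)$ and vanishes at both ends, so it is positive inside. Thus $p\le e^{-(1+c_\tau)\ell\Lambda}$ for some $c_\tau>0$. With probability $1-o(1)$, no set in these first two ranges produces the same results as $X$.

If $\ell>(1-\tau)k$, put $j=|U|$. Since $M_U\ge M-1.01j\Lambda$ and $1.01\log(1/(1-q^\ell))\le0.8$,
\[
p\le e^{-Mh(M_X/M)}e^{0.8j\Lambda}\le2^{-M}e^{O(\log^4k)}e^{0.8j\Lambda}.
\]
There are at most $\binom Nt(t^2/(N-t))^j=\binom Nte^{-(1+o(1))j\Lambda}$ such sets. Summing over $j$, and using \eqref{eq:excess} and Markov's inequality, we find that with probability $1-o(1)$ only $\exp(O(\sqrt k\log^4k))$ sets of size $t$ are consistent with $y$. The advice consists of $t$ and the position of $X$ in this list.

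Next, draw $\tilde X$ uniformly from the list. It is a posterior sample given the design, $y$ and $t$. For typical $t$, the probability that $\tilde X=X$ is at most $2^M/\binom Nt=o(1)$. Otherwise $|X\cap\tilde X|\le2\tau k$, except with probability $o(1)$. As $\tau$ is arbitrary and $\E|X|^2\le2k^2$, Jensen's inequality gives
\[
\E\sum_i\rho_i^2\le\E|X\cap\tilde X|=o(k).
\]
By the Cauchy--Schwarz inequality, $\E\max_{|B|\le2k}w(B)=o(1)$. Both conclusions hold on average over the design, so Markov's inequality gives one design with both properties. Empty pools can be discarded. \qed

\section{Proof of Lemma~\ref{lem:bethe}}\label{app:bethe}

\subsection{Continuity of the message distributions}

We describe an observation of a binary state $x$ by the variable $u$ for which its two conditional laws have densities $1+\sigma u$, $\sigma=2x-1$, with respect to their equal mixture. Under that mixture $u$ has mean zero. A \emph{branch} is a pool containing the root, together with everything beyond it. Let $\hat\pi_\theta$, $\pi_\theta$ and $\pi^*_\theta$ be the laws of $u$ for the results in $1$, $C-1$ and $C$ branches. By \eqref{eq:tree}, they are supported in a fixed compact subinterval of $(-1,1)$. They extend continuously to $\theta=0$ and $\theta=1$, where $Q_a$ tends to $1$ and $0$. Spiking the items other than the root shows that all three laws decrease in the convex order as $\theta$ increases.

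Let $\pi_1$ and $\pi_2$ be the left and right limits of $\pi^*$ at some $\theta\in(0,1)$. The convex order gives $R(t)=\int|u-t|\,d(\pi_1-\pi_2)\ge0$. In the present variables the AUC is $\frac12+\frac12\E|u-\tilde u|$, with $\tilde u$ an independent copy of $u$. Its continuity therefore gives $\int R\,d(\pi_1+\pi_2)=0$. So $R$ vanishes on both supports. It is affine on the complementary intervals and vanishes at $\pm1$. Hence $R=0$ and $\pi_1=\pi_2$, and $\pi_\theta^*$ is continuous. This proves the continuity of $J_\RS$.

The Bhattacharyya coefficient $\beta(\pi)=\int\sqrt{1-u^2}\,d\pi$ is multiplicative over branches. Thus $\bar\beta(\theta)=\beta(\pi_\theta)+\beta(\hat\pi_\theta)$ is continuous and non-decreasing. For smooth $g$, the functions $-\|g''\|_\infty\sqrt{1-u^2}\pm g$ are convex, so
\begin{equation}\label{eq:incr}
\Bigl|\int g\,d(\pi_\theta-\pi_{\theta'})\Bigr|\le\|g''\|_\infty\,|\bar\beta(\theta)-\bar\beta(\theta')|,
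\end{equation}
and the same holds for $\hat\pi$.

\subsection{Stationarity of the Bethe functional}

Let $\eta(z)=-z\log z$, and let $\langle\cdot\rangle$ average over independent $\mathrm{Ber}(\theta)$ states. For independent $u,u_j\sim\pi$ and $v,v_a\sim\hat\pi$, define
\begin{align*}
\Phi_{\rm item}&=\E\,\eta\Bigl(\Bigl\langle\prod_{a=1}^C(1+\sigma v_a)\Bigr\rangle\Bigr),\qquad
\Phi_{\rm edge}=\E\,\eta\bigl(\langle(1+\sigma u)(1+\sigma v)\rangle\bigr),\\
\Phi_{\rm pool}&=\E\sum_{y\in\{0,1\}}\eta\Bigl(\Bigl\langle f_{x_1\vee\dots\vee x_K}(y)\prod_{j=1}^K(1+\sigma_ju_j)\Bigr\rangle\Bigr),
\end{align*}
and $\Phi(\theta,\pi,\hat\pi)=\Phi_{\rm item}+\alpha\Phi_{\rm pool}-C\Phi_{\rm edge}$. The integrands are smooth on the compact range of their arguments, including $\theta\in[0,1]$.

At $(\pi_\theta,\hat\pi_\theta)$, Bayes' rule on the tree gives
\begin{equation}\label{eq:factor}
\prod_{a=2}^C(1+\sigma v_a)=Z(1+\sigma u),\qquad
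\Bigl\langle f_{x_1\vee\dots\vee x_K}(y)\prod_{j=2}^K(1+\sigma_ju_j)\Bigr\rangle_{x_2,\dots,x_K}=\hat Z(1+\sigma_1v).
\end{equation}
Here $u$ has law $\pi_\theta$ after reweighting by $Z$, and $v$ has law $\hat\pi_\theta$ after reweighting by $\hat Z$ and summing over $y$.

Replace the law of $v_1$ alone in $\Phi_{\rm item}$ by another law of mean zero. In the identity $\eta(ZW)=Z\eta(W)+W\eta(Z)$, with $W=\langle(1+\sigma u)(1+\sigma v_1)\rangle$, the last term is affine in $v_1$, so its expectation does not change. Hence $\Phi_{\rm item}$ changes by the same amount as $\Phi_{\rm edge}$ does under this replacement for $v$. The same argument applies to $u_1$ in $\Phi_{\rm pool}$ and $u$ in $\Phi_{\rm edge}$.

Now expand $\Phi(\theta,\pi_{\theta'},\hat\pi_{\theta'})$ multilinearly around $(\pi_\theta,\hat\pi_\theta)$. Since $\alpha K=C$, the first order terms cancel. Every remaining term contains at least two differences of laws, and applying \eqref{eq:incr} in two variables gives
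\[
\Phi(\theta,\pi_{\theta'},\hat\pi_{\theta'})-\Phi(\theta,\pi_\theta,\hat\pi_\theta)=O\bigl((\bar\beta(\theta)-\bar\beta(\theta'))^2\bigr),
\]
uniformly in $\theta,\theta'$. The sum of these errors over a partition of $[0,1]$ tends to zero with its mesh, because $\bar\beta$ is continuous and monotone. At $\theta=0$ and $\theta=1$ the states are deterministic, and $\Phi$ equals $\alpha h(p_\FP)$ and $\alpha h(p_\TP)$, respectively. We conclude that
\begin{equation}\label{eq:ftc}
\alpha\bigl(h(p_\TP)-h(p_\FP)\bigr)=\int_0^1(\partial_\theta\Phi)(\theta,\pi_\theta,\hat\pi_\theta)\,d\theta,
\end{equation}
where $\partial_\theta$ acts on the first argument only.

\subsection{Evaluation of the derivative}

Let $W_{\rm item}$, $W_{\rm edge}$ and $W_{\rm pool}$ be the three arguments of $\eta$. Each is a density of the observations on the tree. Differentiating the corresponding term with respect to the prior of one state gives $-\Delta_o[\log W]$, with that state as the root. The term $\Phi_{\rm pool}$ contains $K$ states, and $W_{\rm pool}=\hat ZW_{\rm edge}$ by \eqref{eq:factor}. Hence
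\[
\partial_\theta\Phi=-\Delta_o\Bigl[\log\Bigl(W_{\rm item}\prod_{a\in\cG(o)}\hat Z_a\Bigr)\Bigr].
\]
By \eqref{eq:factor} again, the quantity inside the logarithm is $P(y_{\cG(o)}\mid y_{\setminus\cG(o)})$ times a function of $y_{\setminus\cG(o)}$. Formula \eqref{eq:robbins}, which passes to the infinite tree by martingale convergence, now gives
\[
\partial_\theta\Phi=S_\RS(\theta)-C(1-\theta)^{K-1}\sum_y(f_1-f_0)\log f_1.
\]
Substituting this into \eqref{eq:ftc}, we obtain
\[
\int_0^1S_\RS\,d\theta=\alpha\Bigl(h(p_\TP)-h(p_\FP)+\sum_y(f_1-f_0)\log f_1\Bigr)=\alpha D.
\]
This proves the lemma. \qed

\end{document}
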